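\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\st}{st}

\title{Generically Consistent Causal Scoring via\\ Ordinal Rigidity of Quantile Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the low-rank quantile surface (LRQS) model of Kamimura and Pham, an unknown increasing link turns the conditional quantile surface into an intercept plus $K$ products. Causal direction is chosen by a least-squares score. Identifiability alone does not make this score positive in the wrong direction, because fits can degenerate: we exhibit a surface with score zero at $K=2$ and no representation of any rank. Our main result is a representation theorem that needs no derivatives. Consider a continuous quantile surface, strictly increasing in the quantile index, in which no quantile is constant in the covariate. Suppose that, arbitrarily far into each tail, there is an open region where no link makes it locally additive. Then, for every $K$, three properties are equivalent: the surface belongs to the model, its score is zero, and the \emph{ordering} of its values on every finite grid can be reproduced with $K$ components. Without the two conditions on quantiles and tails, a local representation still exists. We deduce that, for a smooth positive mechanism with dependent cause and effect and dominated derivatives, the reverse score is positive at each rank for an open dense set of perturbations of the cause density. With finite variances and a correct forward model, the globally minimized empirical score then recovers the direction consistently, with no regularization of the link or factors.
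\end{abstract}

\section{Introduction}

A functional method of causal discovery fits a restricted model in both directions and keeps the better fit. Its usual justification is an identifiability theorem, which says that the wrong direction has no exact fit. The method needs more: the wrong direction must not have arbitrarily good fits. These statements differ whenever the model class is not closed.

\citet{KP26} recently introduced the model of low-rank quantile surfaces (LRQS). It requires the conditional quantile surface $Q(x,u)=Q_{Y\mid X=x}(u)$ to satisfy
\begin{equation}\label{eq:model}
h\bigl(Q(x,u)\bigr)=a(x)+\sum_{k=1}^K b_k(x)q_k(u)
\end{equation}
for an unknown increasing link $h$. The case $K=1$ already contains additive noise models \citep{Hoyer09}, post-nonlinear models \citep{Zhang09} and location-scale models \citep{Immer23}. Kamimura and Pham prove generic identifiability when the reverse basis is prescribed or has one element. Their causal score is a least-squares infimum over all links and factors. To conclude that it is positive in the reverse direction, they assume that a zero score implies exact membership in the model.

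That implication is false in general. On $(0,1)^2$ consider
\begin{equation}\label{eq:max}
Q(x,u)=u+\max\{x,u\}=\lim_{n\to\infty}\frac1n\log\bigl(e^{nx}e^{nu}+e^{2nu}\bigr).
\end{equation}
The limit is uniform, so the score vanishes at $K=2$. For any strictly increasing $h$, however, $h(Q(x,u))-h(2u)$ is zero for $x\le u$ and positive for $x>u$. It therefore contains nonsingular triangular matrices of every size, and (\ref{eq:model}) fails for every $K$.

The surface (\ref{eq:max}) is additive on each side of the diagonal. We show that this is no accident: unless some quantile is constant in $x$, fits can degenerate only by forcing local additivity throughout a dense part of one tail. The argument uses only the order in which the fits place the values of $Q$. It thus characterizes the model by finite orderings, as the classical theory of conjoint measurement does for additive models.

The paper makes four contributions.
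\begin{itemize}
\item For every $K$, we prove that exact membership, zero score and realizability of all finite orderings are equivalent. This holds for continuous, strictly increasing quantile surfaces with no constant quantile that are either non-additive in both tails, in the sense of Assumption~\ref{as:tails}, or analytic with $Q_u>0$ (Theorem~\ref{thm:main}). Neither of these last two requirements can be dropped, but a local version needs neither (Theorem~\ref{thm:local}).
\item With no constant quantile and non-additive tails, fits that converge to $Q$ have links and latent surfaces that also converge, along subsequences and after an affine normalization (Theorem~\ref{thm:compact}).
\item For smooth positive mechanisms satisfying Assumption~\ref{as:smooth}, the reverse score is positive at each rank for an open dense set of perturbations of the cause density (Theorem~\ref{thm:margin}).
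\item Under finite variances, the globally minimized empirical score converges to the population score. If the forward model is correct, it selects the causal direction consistently whenever the reverse score is positive (Theorem~\ref{thm:consistency}).
\end{itemize}

\section{Related work}

The closest work is that of \citet{KP26}, from which we take the model, the score and its discretization. Quantile partial effects \citep{Chen26} and causal velocities \citep{Xi25} give other extensions of location-scale models. For additive noise, consistency was studied by \citet{Kpotufe14} and \citet{Buhlmann14}; the latter use closedness of the regression class to obtain a positive gap between directions. We know of no earlier closedness or consistency theorem for LRQS.

Whether an ordering on a product set has a numerical representation is the subject of conjoint measurement. The additive case was settled by \citet{Debreu60} and \citet{Luce64}. For general polynomial rules, \citet{Tversky67} uses an added condition of Archimedean type. Theorem~\ref{thm:main} derives the Archimedean property for the bilinear rule (\ref{eq:model}). For $K=1$, \citet{Kloodt20} identifies the link when the model holds, and asks for conditions on the joint distribution under which it does hold. Theorem~\ref{thm:main} gives such a condition for every $K$, under its stated assumptions.

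Low-rank matrices seen through a monotone link appear in nonmetric factor analysis \citep{Kruskal74} and matrix completion \citep{Ganti15}. The least rank compatible with the ordering of a finite matrix is known as its underlying rank; see \citet{Lienkaemper23}. Uniqueness theory for ordinal embedding \citep{Kleindessner14,AriasCastro23} assumes that a true configuration exists and is dense in some open set. Here existence is the conclusion, and the latent vectors may lie on curves.

We borrow three tools. Passing from finite orderings to a representation in an ultrapower goes back to \citet{Narens74}. The fact that a vanishing determinant cannot have one dominant term underlies tropical rank \citep{Develin05}. Gaining smoothness by integration is standard for functional equations \citep{Aczel66}.

\section{The model}

Let $Y$ be real. Let $X$ take values in an open convex set $\X\subset\R^d$ and give positive probability to every open ball in $\X$. The dimension $d$ is arbitrary until Section~\ref{sec:causal}, and $K\ge1$ throughout.

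\begin{assumption}[Continuity]\label{as:cont}
The surface $Q$ is continuous on $\X\times(0,1)$ and strictly increasing in $u$.
\end{assumption}

The range $T$ of $Q$ is then an open interval. We call $Q(P)$ the \emph{level} of the point $P=(x,u)$. A \emph{grid} is a product of a set of $x$-values and a set of $u$-values. A \emph{box} is a product of an open ball and an open interval, contained in the domain.

A function $z$ \emph{has $K$ components} if it equals $a(x)+\sum_{k=1}^Kb_k(x)q_k(u)$, with zero terms allowed. Equivalently, for a fixed $u_0$, all minors of order $K+1$ of $z(x,u)-z(x,u_0)$ vanish. The property therefore survives pointwise limits, and a continuous $z$ has continuous factors. We write $Q\in\M_K$ if $h(Q)$ has $K$ components for some continuous, strictly increasing $h:T\to\R$.

\textbf{Two distances to the model.} A \emph{fit} is a function $g(z)$, where $z$ is measurable, has $K$ components and is nondecreasing in $u$, and $g$ is nondecreasing on an interval containing the range of $z$. The population score is
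\[
S_K(Q)=\inf_{\text{fits } f}\ \E\int_0^1\bigl(Q(X,u)-f(X,u)\bigr)^2\,du .
\]
We allow weakly increasing functions, as isotonic regression does; this can only lower the score. We also let $\Delta_K(Q)$ be the total variation distance from the law of $(X,Y)$ to the set of laws of $(X',f(X',U))$. Here $f$ is a fit, $X'$ has any law on $\X$, and $U$ is uniform and independent of $X'$. By Pinsker's inequality, $\Delta_K>0$ also gives a positive Kullback--Leibler gap.

\begin{definition}[Ordinal rank]
The surface $Q$ has \emph{ordinal rank at most $K$} if every finite grid carries a function $z$ with $K$ components such that $z(P)<z(P')$ whenever $Q(P)<Q(P')$.
\end{definition}

No compatibility is required between different grids. The following proposition, proved in Appendix~\ref{app:ordinal}, reduces approximation to this ordinal condition.

\begin{proposition}\label{prop:ordinal}
Under Assumption~\ref{as:cont}, if $S_K(Q)=0$ or $\Delta_K(Q)=0$, then $Q$ has ordinal rank at most $K$. Having ordinal rank at most $K$ is preserved under pointwise limits.
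\end{proposition}

\section{Ordinal rigidity}

There are two ways in which approximation can occur without exact representation. The first is that a constant quantile cuts the surface into bands, which a fit can move apart.

\begin{assumption}[No constant quantile]\label{as:pin}
There is no $u\in(0,1)$ for which $x\mapsto Q(x,u)$ is constant.
\end{assumption}

Equivalently, no event $\{Y\le t\}$ with $t\in T$ is independent of $X$. The second way is the one in (\ref{eq:max}), where additive pieces are exponentiated at no cost in rank.

\begin{definition}[Additive and curved boxes]
A box is \emph{additive} if $h(Q)=a(x)+q(u)$ on it for some continuous, strictly increasing $h$. A box is \emph{curved} if it contains no additive box.
\end{definition}

\begin{assumption}[Curved tails or analyticity]\label{as:tails}
At least one of the following holds.
\begin{itemize}
\item[(a)] For every $t\in T$, there is a curved box with levels above $t$ and a curved box with levels below $t$.
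\item[(b)] The surface $Q$ is real-analytic and $Q_u>0$.
\end{itemize}
\end{assumption}

\paragraph{Main message.}
Once these two obstructions are excluded, the finite orderings of a surface decide whether it belongs to the model. No component is lost or added in passing from finite grids to the whole surface.

\subsection{Exact representation}

\begin{theorem}[Ordinal rigidity]\label{thm:main}
Under Assumptions~\ref{as:cont}--\ref{as:tails}, the following are equivalent for every $K\ge1$:
\begin{itemize}
\item[(i)] $Q\in\M_K$;
\item[(ii)] $S_K(Q)=0$;
\item[(iii)] $\Delta_K(Q)=0$;
\item[(iv)] $Q$ has ordinal rank at most $K$.
\end{itemize}
\end{theorem}

\textbf{The key object} is an assignment problem. If $z$ has $K$ components and $c$ is a constant, every minor of $z-c$ of order $K+2$ vanishes. Where $z>c$, it follows that the best and second-best values of
\[
\sigma\longmapsto\sum_{i=1}^{K+2}\log\bigl(z(x_i,u_{\sigma(i)})-c\bigr)
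\]
over permutations $\sigma$ differ by at most $\log((K+2)!)$. This bound holds however wild the link and the factors are.

\begin{proofsketch}
The main implication is (iv)$\Rightarrow$(i) under Assumption~\ref{as:tails}(a). Take representations on larger and larger grids. We must show that their increments over different ranges of levels stay comparable. If they do not, rescaled logarithms converge to a monotone function $L(Q)$ whose large assignment problems never have a unique optimum with positive entries.

Triangular arrays along a level set show that $L$ is continuous, and strictly increasing where it is positive. In that region, take a largest array with a unique optimum. Add a near copy of one of its rows and of the matched column. Only two assignments can now be optimal, and maximality forces them to tie. This tie says that $L(Q)$ is additive on a box, which is impossible inside a curved box. The remaining case, in which every rescaling gives $L=0$, is excluded by a greedy assignment. Appendices~\ref{app:core} and~\ref{app:main} contain the full proof.
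\end{proofsketch}

\begin{remark}
Under the assumptions of Theorem~\ref{thm:main}, a surface outside $\M_K$ has a finite certificate: finitely many strict inequalities between conditional quantiles that no member of $\M_K$ satisfies.
\end{remark}

For the causal application we also need a version that asks nothing of the surface beyond Assumption~\ref{as:cont}.

\begin{theorem}[Local representation]\label{thm:local}
Suppose that Assumption~\ref{as:cont} holds and $Q$ has ordinal rank at most $K$. Then every box contains a box on which $h(Q)$ has $K$ components for some continuous, strictly increasing $h$.
\end{theorem}

\subsection{Convergence of fits}

The same argument controls the fitted link and latent surface separately.

\begin{theorem}[No degenerate fits]\label{thm:compact}
Suppose that Assumptions~\ref{as:cont}, \ref{as:pin} and~\ref{as:tails}(a) hold, and that fits $g_n(z_n)$ converge to $Q$ in measure under $P_X\otimes du$. Then there are a subsequence, constants $\alpha_n\in\R$ and $\beta_n>0$, and a continuous, strictly increasing $h$ such that $h(Q)$ has $K$ components and
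\[
\frac{z_n-\alpha_n}{\beta_n}\to h(Q)\ \text{ almost everywhere},\qquad
g_n(\alpha_n+\beta_ns)\to h^{-1}(s)\ \text{ locally uniformly on } h(T).
\]
\end{theorem}

Theorems~\ref{thm:local} and~\ref{thm:compact} are proved in Appendix~\ref{app:main}.

\paragraph{Scope of the assumptions.}
For $d=1$ and smooth $Q$, a box is curved if $Q_xQ_u\ne0$ and $\partial_x\partial_u\log|Q_x/Q_u|\ne0$ on it. This is the classical curvature criterion of web geometry \citep{Blaschke38}. For example, take $Q=g(a(x)+b(x)q(u))$ with $g$ continuous and strictly increasing, $a,b,q$ smooth, $b>0$ and $q'>0$. Assumptions~\ref{as:pin} and~\ref{as:tails}(a) hold whenever $a'b''\ne a''b'$ on a dense set.

Neither Assumption~\ref{as:pin} nor Assumption~\ref{as:tails} can be removed from Theorem~\ref{thm:main}. The surface (\ref{eq:max}) violates only Assumption~\ref{as:tails}. Appendix~\ref{app:scope} gives an analytic surface that violates only Assumption~\ref{as:pin}, has $S_1=0$, and lies outside $\M_1$.

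\section{Causal scoring}\label{sec:causal}

Now let $X$ and $Y$ be scalar. Write $Q^\to(x,u)=Q_{Y\mid X=x}(u)$ and $Q^\leftarrow(y,u)=Q_{X\mid Y=y}(u)$. If $Q^\to\in\M_K$, the forward score is zero, so the method depends on a positive reverse score. When $Q^\leftarrow$ satisfies Assumptions~\ref{as:cont}--\ref{as:tails}, Theorem~\ref{thm:main} says that this happens exactly when the reverse model fails. We next give conditions on the mechanism and the cause alone.

\subsection{Positivity of the reverse score}

\begin{assumption}[Smooth mechanism]\label{as:smooth}
The pair $(X,Y)$ has density $p(x)r(y\mid x)$ on a product $I\times J$ of open intervals. The function $p$ is positive and continuous, and $r$ is positive and $C^\infty$. For each $j\ge0$ and compact $J'\subset J$, the function $\sup_{y\in J'}|\partial_y^jr(y\mid x)|$ is integrable against $p$. Finally, $\partial_x\partial_y\log r\ne0$ at some point $(x_0,y_0)$.
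\end{assumption}

The last condition is the one used by \citet{KP26}. Given the others, it holds exactly when $X$ and $Y$ are dependent.

\begin{theorem}[A margin at every rank]\label{thm:margin}
Suppose that Assumption~\ref{as:smooth} holds.
\begin{itemize}
\item[(i)] If $x_0$ has a neighborhood in which $p$ is $C^\infty$ on no open subinterval, then $S_K(Q^\leftarrow)>0$ and $\Delta_K(Q^\leftarrow)>0$ for every $K$.
\item[(ii)] Fix $K$, an order $m\in\{0,1,\dots,\infty\}$, and a compact interval $C\subset I$ with $x_0$ in its interior. Give the $C^m$ topology to the space of $C^m$ functions $\eta$ that vanish outside $C$. For an open dense set of $\eta$, the cause density proportional to $e^\eta p$, with the same mechanism $r$, gives $S_K(Q^\leftarrow)>0$ and $\Delta_K(Q^\leftarrow)>0$.
\end{itemize}
\end{theorem}

\begin{proofsketch}
A zero score gives a local representation of $Q^\leftarrow$ by Theorem~\ref{thm:local}. Its factors in $y$ inherit the smoothness of the mechanism. Following two quantile curves through the same value of $x$ then shows that $p$ is smooth on an interval, which proves (i). The ordinal condition is closed under uniform limits of $\eta$, so (ii) follows by approximating rough perturbations with smooth ones. See Appendix~\ref{app:margin}.
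\end{proofsketch}

By Baire's theorem, a dense set of $\eta$ works for all $K$ at once.

\subsection{Consistency of the empirical score}

We use the discretization of \citet{KP26}. Sort $n$ independent observations by $X$ and divide them into $G$ consecutive bins whose sizes differ by at most one. For $l=1,\dots,B$, let $\widehat Q_{jl}$ be the empirical quantile of $Y$ in bin $j$ at index $(2l-1)/(2B)$, defined by inverting the empirical distribution function. Set
\[
\widehat s_{X\to Y}^{\,2}=\inf_{g,\,\mathbf Z}\ \frac1{GB}\bigl\|\widehat{\mathbf Q}-g(\mathbf Z)\bigr\|_F^2 .
\]
Here $g$ is nondecreasing and $\mathbf Z$ has $K$ components and nondecreasing rows. Define $\widehat s_{Y\to X}$ symmetrically.

\begin{theorem}[Consistency]\label{thm:consistency}
Suppose that $X$ and $Y$ have finite variances and that Assumption~\ref{as:cont} holds in both directions. Fix $K$, and let $G\to\infty$, $B\to\infty$ and $n/G\to\infty$. Then $\widehat s_{X\to Y}^{\,2}\to S_K(Q^\to)$ and $\widehat s_{Y\to X}^{\,2}\to S_K(Q^\leftarrow)$ in probability.

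If also $Q^\to\in\M_K$, then $\Pr(\widehat s_{X\to Y}<\widehat s_{Y\to X})\to1$ in each of the following cases:
\begin{itemize}
\item[(i)] $Q^\leftarrow$ satisfies Assumptions~\ref{as:pin} and~\ref{as:tails} and is not in $\M_K$;
\item[(ii)] Assumption~\ref{as:smooth} holds, and the cause density is as in Theorem~\ref{thm:margin}(i) or comes from the open dense set in Theorem~\ref{thm:margin}(ii).
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:consistency}. The fitted $K$ may exceed the true number of components. The decision remains consistent if the data are standardized, or if the infima are computed up to an error tending to zero in probability.

\section{Limitations and conclusions}

\textbf{Limitations.}
The compactness argument gives no rate, no numerical margin and no bound on the size of a finite certificate. We do not know whether grids of a size depending only on $K$ suffice in Theorem~\ref{thm:main}. Theorem~\ref{thm:consistency} concerns the global infimum, and we do not prove that the alternating algorithm of \citet{KP26} reaches it. Genericity in Theorem~\ref{thm:margin} is topological, and the causal results assume two variables without confounding.

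\textbf{Conclusion.}
The LRQS model is not closed, but it is closed relative to the surfaces satisfying Assumptions~\ref{as:cont}--\ref{as:tails}, where finite orderings characterize it. Among laws whose reverse surface is of this kind, an unregularized least-squares fit separates the two directions whenever the model itself does. For smooth mechanisms satisfying Assumption~\ref{as:smooth}, the reverse score is generically positive at every fitted rank.

\begin{thebibliography}{99}\small
\bibitem[Acz\'el(1966)]{Aczel66} J.~Acz\'el. \emph{Lectures on Functional Equations and Their Applications}. Academic Press, 1966.
\bibitem[Arias-Castro et~al.(2023)]{AriasCastro23} E.~Arias-Castro, C.~Berenfeld, and D.~Kane. Theoretical foundations of ordinal multidimensional scaling, including internal unfolding and external unfolding. arXiv:2310.00211, 2023.
\bibitem[Blaschke and Bol(1938)]{Blaschke38} W.~Blaschke and G.~Bol. \emph{Geometrie der Gewebe}. Springer, 1938.
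\bibitem[B\"uhlmann et~al.(2014)]{Buhlmann14} P.~B\"uhlmann, J.~Peters, and J.~Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. \emph{Annals of Statistics}, 42, 2014.
\bibitem[Chen et~al.(2026)]{Chen26} Y.~Chen, X.~Sun, and D.~Du. Causal discovery via quantile partial effect. \emph{ICLR}, 2026.
\bibitem[Debreu(1960)]{Debreu60} G.~Debreu. Topological methods in cardinal utility theory. In \emph{Mathematical Methods in the Social Sciences}. Stanford University Press, 1960.
\bibitem[Develin et~al.(2005)]{Develin05} M.~Develin, F.~Santos, and B.~Sturmfels. On the rank of a tropical matrix. In \emph{Combinatorial and Computational Geometry}. Cambridge University Press, 2005.
\bibitem[Ganti et~al.(2015)]{Ganti15} R.~Ganti, L.~Balzano, and R.~Willett. Matrix completion under monotonic single index models. \emph{NeurIPS}, 2015.
\bibitem[Hoyer et~al.(2009)]{Hoyer09} P.~Hoyer, D.~Janzing, J.~Mooij, J.~Peters, and B.~Sch\"olkopf. Nonlinear causal discovery with additive noise models. \emph{Advances in Neural Information Processing Systems}, 21, 2009.
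\bibitem[Immer et~al.(2023)]{Immer23} A.~Immer, C.~Schultheiss, J.~Vogt, B.~Sch\"olkopf, P.~B\"uhlmann, and A.~Marx. On the identifiability and estimation of causal location-scale noise models. \emph{ICML}, 2023.
\bibitem[Kamimura and Pham(2026)]{KP26} R.~Kamimura and T.~Pham. Causal discovery via transformed low-rank quantile surfaces. arXiv:2609.16931, 2026.
\bibitem[Kleindessner and von Luxburg(2014)]{Kleindessner14} M.~Kleindessner and U.~von Luxburg. Uniqueness of ordinal embedding. \emph{COLT}, 2014.
\bibitem[Kloodt(2020)]{Kloodt20} N.~Kloodt. Identification in a fully nonparametric transformation model with heteroscedasticity. arXiv:2003.05683, 2020.
\bibitem[Kpotufe et~al.(2014)]{Kpotufe14} S.~Kpotufe, E.~Sgouritsa, D.~Janzing, and B.~Sch\"olkopf. Consistency of causal inference under the additive noise model. \emph{ICML}, 2014.
\bibitem[Kruskal and Shepard(1974)]{Kruskal74} J.~B. Kruskal and R.~N. Shepard. A nonmetric variety of linear factor analysis. \emph{Psychometrika}, 39, 1974.
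\bibitem[Lienkaemper(2023)]{Lienkaemper23} C.~Lienkaemper. Using oriented matroids to find low rank structure in presence of nonlinearity. arXiv:2312.17365, 2023.
\bibitem[Luce and Tukey(1964)]{Luce64} R.~D. Luce and J.~W. Tukey. Simultaneous conjoint measurement: A new type of fundamental measurement. \emph{Journal of Mathematical Psychology}, 1, 1964.
\bibitem[Narens(1974)]{Narens74} L.~Narens. Measurement without Archimedean axioms. \emph{Philosophy of Science}, 41, 1974.
\bibitem[Tversky(1967)]{Tversky67} A.~Tversky. A general theory of polynomial conjoint measurement. \emph{Journal of Mathematical Psychology}, 4, 1967.
\bibitem[Xi et~al.(2025)]{Xi25} J.~Xi, H.~Dance, P.~Orbanz, and B.~Bloem-Reddy. Distinguishing cause from effect with causal velocity models. \emph{ICML}, 2025.
\bibitem[Zhang and Hyv\"arinen(2009)]{Zhang09} K.~Zhang and A.~Hyv\"arinen. On the identifiability of the post-nonlinear causal model. \emph{UAI}, 2009.
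\end{thebibliography}

\appendix
\section{Theoretical details}

\subsection{Proof of Proposition~\ref{prop:ordinal}}\label{app:ordinal}

If $S_K(Q)=0$, some sequence of fits converges to $Q$ almost everywhere. The same holds if $\Delta_K(Q)=0$. Indeed, let laws $\pi_n$, given by fits $f_n$, converge in total variation to the law $\pi$ of $(X,Y)$. Replacing the covariate marginal of $\pi_n$ by $P_X$ moves $\pi_n$ by at most $\|\pi_n-\pi\|$. Hence
\[
\E\|\pi_n(\cdot\mid X)-\pi(\cdot\mid X)\|\le2\|\pi_n-\pi\|\to0.
\]
Along a subsequence the conditional laws converge for almost every $x$. For such $x$, continuity of $Q(x,\cdot)$ gives $f_n(x,u)\to Q(x,u)$ for all $u$.

Now let $g_n(z_n)\to Q$ almost everywhere. Draw $x_1,x_2,\dots$ from $P_X$ and $u_1,u_2,\dots$ uniformly, all independently. Almost surely they form a dense grid $\G$ at every point of which the convergence holds. Since $g_n$ is nondecreasing,
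\begin{equation}\label{eq:eventual}
P,P'\in\G,\quad Q(P)<Q(P')\quad\Longrightarrow\quad z_n(P)<z_n(P')\ \text{ for all large } n.
\end{equation}
Any finite grid can be moved slightly into $\G$ while keeping every strict inequality between its levels. For large $n$, the values of $z_n$ on the moved grid give the required function.

Finally, let $Q_n\to Q$ pointwise. On a finite grid, every strict inequality of $Q$ holds for $Q_n$ when $n$ is large. A function that represents the ordering of $Q_n$ then also represents that of $Q$. \qed

\subsection{The compactness argument}\label{app:core}

The next proposition is the core of Theorems~\ref{thm:main}--\ref{thm:compact}. It involves no probability, and $(0,1)$ may be replaced by any open subinterval.

\begin{proposition}\label{prop:core}
Suppose that Assumptions~\ref{as:cont}, \ref{as:pin} and~\ref{as:tails}(a) hold. Let $\G$ be a countable dense grid, and let $z_n:\G\to\R$ have $K$ components and satisfy (\ref{eq:eventual}). Fix $P_0,P_1\in\G$ with $Q(P_0)<Q(P_1)$. Then a subsequence of
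\[
\zeta_n=\frac{z_n-z_n(P_0)}{z_n(P_1)-z_n(P_0)}
\]
converges pointwise on $\G$ to $h(Q)$, where $h:T\to\R$ is continuous and strictly increasing. Moreover, $h(Q)$ has $K$ components on $\X\times(0,1)$.
\end{proposition}

We first construct triangular arrays along each level set.

\begin{lemma}[Staircases]\label{lem:stair}
Suppose that Assumptions~\ref{as:cont} and~\ref{as:pin} hold. For every $t\in T$, $N\ge1$ and $\varepsilon>0$, there is an $N\times N$ subgrid of $\G$ with all levels in $(t-\varepsilon,t+\varepsilon)$ such that
\[
Q(x_i,u_j)>t\ \text{ for } j\ge i,\qquad Q(x_i,u_j)<t\ \text{ for } j<i .
\]
\end{lemma}

\begin{proof}
The set of $x$ for which $Q(x,u)=t$ has a solution $u=f(x)$ is nonempty and open, and $f$ is continuous on it. Suppose that $f$ were locally constant, and let $u_*$ be one of its values. Then $\{x:Q(x,u_*)=t\}$ would be nonempty, open and closed in $\X$, contradicting Assumption~\ref{as:pin}.

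So there is a point $x_*$ such that $f$ is nonconstant on every small ball around $x_*$. By connectedness, $f$ takes infinitely many values on each such ball. Choose $x_1,\dots,x_N$ near $x_*$ with $f(x_1)<\dots<f(x_N)$, and choose $u_j$ slightly above $f(x_j)$. All the required inequalities hold and are strict, so the points can be moved into $\G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Fix a nonprincipal ultrafilter on $\mathbb N$. Let $\R^*$ be the ordered field of real sequences modulo this ultrafilter, with $\log$ and $\exp$ applied termwise. An element is \emph{finite} if its absolute value is below some real number. Its \emph{standard part} $\st$ is then its limit along the ultrafilter.

The sequence $(z_n)$ defines $z:\G\to\R^*$, and $Q(P)<Q(P')$ implies $z(P)<z(P')$. Put $N=K+2$. For every $c\in\R^*$, all minors of $z-c$ of order $N$ vanish. We say that a point is \emph{above} another if its level is larger. Steps 1--4 prove the following claim.

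\medskip
\noindent\emph{Claim. If $O,A,C\in\G$ and both $A$ and $C$ are above $O$, then $\dfrac{z(C)-z(O)}{z(A)-z(O)}$ is finite.}
\medskip

\textbf{Step 1: passing to logarithms.}
Suppose that the claim fails. For $P\in\G$ above $O$, put
\[
\lambda(P)=\log\frac{z(P)-z(O)}{z(A)-z(O)} .
\]
Then $\lambda$ increases with the level, $\lambda(A)=0$, and $\lambda(C)$ is positive and infinite. In particular $Q(C)\ge Q(A)$. On every $N\times N$ subgrid above $O$,
\[
\sum_\sigma\operatorname{sgn}(\sigma)\exp\Bigl(\sum_i\lambda(x_i,u_{\sigma(i)})\Bigr)=0 .
\]
No term can be larger in absolute value than all the others together. Therefore
\begin{equation}\label{eq:tropical}
\text{no permutation has a $\lambda$-sum that exceeds every other $\lambda$-sum by an infinite amount.}
\end{equation}

By Assumption~\ref{as:tails}(a), there is a curved box $W$ above $C$. On $W\cap\G$ the function $\lambda$ is positive and infinite. Fix $D\in W\cap\G$, and let $T_D=(Q(O),Q(D))$. For grid points with level in $T_D$, define
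\[
\ell(P)=\st\frac{\max\{\lambda(P),0\}}{\lambda(D)}\in[0,1].
\]
If $Q(P)<Q(P')$, then $\ell(P)\le\ell(P')$. Also $\ell=0$ below $A$.

Consider a square subgrid with levels in $T_D$, with its rows and columns listed in some order. Call it \emph{dominant} if $\ell>0$ on its diagonal and the identity is the unique maximizer of $\sum_i\ell(x_i,u_{\sigma(i)})$.

There is no dominant subgrid of size $N$. To see this, divide the $\lambda$-sums by $\lambda(D)$. For the identity, the result differs infinitesimally from the $\ell$-sum. For any other permutation, it is at most the $\ell$-sum plus an infinitesimal. A positive real gap between $\ell$-sums would thus contradict (\ref{eq:tropical}). Deleting a row and its matched column preserves dominance, so every dominant subgrid has size less than $N$.

\textbf{Step 2: the rescaled logarithm has no jump and no positive plateau.}
For $t\in T_D$, let $\ell^-(t)$ be the supremum of $\ell$ over levels below $t$, and $\ell^+(t)$ its infimum over levels above $t$. Suppose that $\ell^-(t)<\ell^+(t)$, and take the staircase of Lemma~\ref{lem:stair} at $t$. The identity has $\ell$-sum at least $N\ell^+(t)$. Any other permutation uses an entry with $j<i$. Its sum is therefore at most
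\[
(N-1)\ell^+(t)+\ell^-(t)+o(1)\qquad(\varepsilon\to0).
\]
For small $\varepsilon$ the staircase is dominant, which is impossible. Hence $\ell=L(Q)$ for a continuous nondecreasing function $L$ on $T_D$.

Suppose next that $L$ equals a constant $v>0$ on an interval. As $L=0$ below $Q(A)$, there is a least $t\in T_D$ with $L(t)=v$. In a staircase at $t$ with small $\varepsilon$, the entries with $j\ge i$ have $\ell=v$ and all others have $\ell<v$. Again the staircase is dominant, which is impossible. So $L$ is strictly increasing wherever it is positive.

\textbf{Step 3: a nonzero limit forces additivity.}
Suppose that $L\not\equiv0$. Then $L$ is positive just below $Q(D)$. Since $W$ is open and contains $D$, there is a box $W'\subset W$ on whose levels $L$ is positive and strictly increasing.

Choose a dominant subgrid in $W'$ of the largest possible size $k$. It exists because a single point is dominant and all sizes are less than $N$. Adjoin a row $x$ near $x_1$ and a column $u$ near $u_1$.

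First consider the limiting array in which $x=x_1$ and $u=u_1$. Identify the new index with $1$. A permutation of the enlarged array then becomes a directed multigraph on $\{1,\dots,k\}$, where the edge $i\to j$ has weight $\ell(x_i,u_j)$. In-degree and out-degree are both two at vertex $1$ and both one elsewhere. The multigraph therefore splits into simple cycles. By dominance, a cycle of length at least two has strictly smaller weight than the loops at its vertices. So the optimal permutations are those that produce only loops. There are exactly two: the identity, and the transposition of $1$ with the new index.

By continuity of $L(Q)$, these two permutations beat all others for every $(x,u)\in\G$ close enough to $(x_1,u_1)$. If their sums differed, relisting the columns would give a dominant subgrid of size $k+1$ in $W'$. Hence
\[
L(Q(x,u))=L(Q(x,u_1))+L(Q(x_1,u))-L(Q(x_1,u_1)).
\]
By continuity this identity holds on a box around $(x_1,u_1)$. That box is additive and lies in the curved box $W$, a contradiction. Thus $L\equiv0$.

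\textbf{Step 4: the zero limit is also impossible.}
The point $D\in W\cap\G$ was arbitrary. So $\lambda(P)/\lambda(D)$ is infinitesimal whenever $P,D\in W\cap\G$ and $D$ is above $P$.

On $W$ the surface depends on $x$, since otherwise $W$ would be additive. Choose $u_0$ and $x_1,\dots,x_N$ with $(x_i,u_0)\in W$ and $Q(x_1,u_0)<\dots<Q(x_N,u_0)$. Then choose $u_1<\dots<u_N$ close to $u_0$. The array $Q(x_i,u_j)$ is strictly increasing in both indices, and we may move it into $W\cap\G$.

Let $\sigma$ be a permutation other than the identity, and let $k$ be the largest index that it moves. The two permutations agree on indices above $k$. For $i\le k$, the point $(x_i,u_{\sigma(i)})$ lies below $(x_k,u_k)$. All these terms of the $\lambda$-sum of $\sigma$ are therefore infinitesimal relative to $\lambda(x_k,u_k)$. Since $\lambda$ is positive and infinite on $W\cap\G$, the identity beats $\sigma$ by an infinite amount. This contradicts (\ref{eq:tropical}) and proves the claim.

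\textbf{Step 5: constructing the link.}
The hypotheses are preserved when $Q$ and $z$ are replaced by $-Q(x,1-u)$ and $-z(x,1-u)$. So the claim also holds when $A$ and $C$ are both below $O$.

For positive elements of $\R^*$, write $s\asymp s'$ if $s/s'$ and $s'/s$ are finite. Suppose that $C$ is above $A$ and $C'$ is above $A'$. Choosing $O\in\G$ above all four points gives
\[
z(C)-z(A)\asymp z(O)-z(A)\asymp z(O)-z(A')\asymp z(C')-z(A').
\]
Every $z(P)-z(P_0)$ is a difference of two such increments. Hence
\[
\zeta=\st\frac{z-z(P_0)}{z(P_1)-z(P_0)}
\]
is a real function on $\G$, and $Q(P)<Q(P')$ implies $\zeta(P)<\zeta(P')$. Since $\G$ is countable, $\zeta$ is the pointwise limit of a subsequence of $\zeta_n$. In particular it has $K$ components.

Let $h^-(t)$ be the supremum of $\zeta$ over levels below $t$, and $h^+(t)$ its infimum over levels above $t$. On an $N\times N$ staircase at $t$, the matrix $\zeta-h^-(t)$ is singular. As $\varepsilon\to0$, it tends to a triangular matrix whose diagonal entries all equal $h^+(t)-h^-(t)$. Thus $h^+=h^-$. Their common value $h$ is continuous and strictly increasing, and $\zeta=h(Q)$ on $\G$. By continuity, the minors that express having $K$ components vanish on the whole domain.
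\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}--\ref{thm:compact}}\label{app:main}

The analytic case needs one regularity lemma.

\begin{lemma}\label{lem:additive}
Suppose that $Q$ is $C^\infty$ on an additive box, with $Q_u>0$ and $Q_{x_1}\ne0$ there. Then, on a smaller box, $\nabla_xQ/Q_u=\nabla a(x)/q'(u)$ for smooth $a$ and $q$ with $q'>0$.
\end{lemma}

\begin{proof}
Write $h(Q)=a+q$, and let $F(\cdot\mid x)$ be the inverse of $Q(x,\cdot)$. For a smooth test function $\psi$ with integral one,
\[
a(x)+\int q\psi=\int h(t)\,\psi(F(t\mid x))\,\partial_tF(t\mid x)\,dt .
\]
The right side is smooth in $x$, so $a$ is smooth. Since $Q_{x_1}\ne0$, varying $x_1$ at fixed $u$ shows that $h$ is smooth. Hence so is $q$. Restrict to a box on whose levels $h'>0$, and differentiate $h(Q)=a+q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (i) implies (ii) and (iii). Each of these implies (iv) by Proposition~\ref{prop:ordinal}.

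Suppose that (iv) and Assumption~\ref{as:tails}(a) hold. Enumerate the rows and columns of a countable dense grid. Let $z_n$ represent the ordering on the first $n$ rows and columns, and extend its factors by zero. Then (\ref{eq:eventual}) holds, and Proposition~\ref{prop:core} gives (i).

Now suppose that Assumption~\ref{as:tails}(b) holds. If there is no additive box, every box is curved and the previous case applies. If there is an additive box, we show that $Q\in\M_1$, so that all four statements hold.

By Assumption~\ref{as:pin} and analyticity, $\nabla_xQ$ vanishes on no open set. After shrinking the box and relabeling coordinates, Lemma~\ref{lem:additive} applies. Put $R=\nabla_xQ/Q_u$, and fix $(\bar x,\bar u)$ in the resulting box. On that box,
\[
R(x,u)=\beta(u)R(x,\bar u),\qquad \beta(u)=\frac{R_1(\bar x,u)}{R_1(\bar x,\bar u)},
\]
and $R(\cdot,\bar u)$ has a symmetric Jacobian. Both facts extend to the whole domain by analyticity. Since $\X$ is convex, $R(\cdot,\bar u)=\nabla a$ for an analytic function $a$. A zero of $\beta$ would give a constant quantile, so $\beta>0$. Let $q$ be a primitive of $1/\beta$.

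On the interval $T_x=Q(x,(0,1))$, define the analytic increasing function
\[
h_x(t)=a(x)+q(F(t\mid x)).
\]
Since $\nabla_xF=-R$, we have $\nabla_xh_x(t)=0$. Any two points of $\X$ can therefore be joined by a finite chain in which consecutive functions $h_x$ agree on an open interval. Glue these functions one at a time. At each stage the overlap is an interval, so the identity theorem gives agreement on all of it. Thus all the $h_x$ are restrictions of one strictly increasing analytic function $h$ on $T$, and $h(Q)=a+q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
If the given box contains an additive box, we are done because $K\ge1$. Otherwise it is curved. It then contains points $(x,u)$ and $(x',u)$ with different levels. Shrink its $u$-interval until $Q(x,\cdot)$ and $Q(x',\cdot)$ differ throughout. The restriction of $Q$ to this box satisfies Assumption~\ref{as:pin}. It satisfies Assumption~\ref{as:tails}(a) because all its sub-boxes are curved. Apply Proposition~\ref{prop:core} as in the preceding proof.
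\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Pass to a subsequence that converges almost everywhere, and take the grid $\G$ of Appendix~\ref{app:ordinal}. Apply Proposition~\ref{prop:core}, with $\alpha_n=z_n(P_0)$ and $\beta_n=z_n(P_1)-z_n(P_0)$. Put $\zeta_n=(z_n-\alpha_n)/\beta_n$ and $\tilde g_n(s)=g_n(\alpha_n+\beta_ns)$.

For $s\in h(T)$, choose $P,P'\in\G$ with $h(Q(P))<s<h(Q(P'))$. For large $n$,
\[
\tilde g_n(\zeta_n(P))\le\tilde g_n(s)\le\tilde g_n(\zeta_n(P')).
\]
The outer terms tend to $Q(P)$ and $Q(P')$, which can be taken arbitrarily close to $h^{-1}(s)$. So $\tilde g_n\to h^{-1}$ pointwise on $h(T)$, and monotonicity makes the convergence locally uniform.

Now let $P$ be any point at which $\tilde g_n(\zeta_n(P))\to Q(P)$. Take $s,s'\in h(T)$ with $s<h(Q(P))<s'$. For large $n$ we have $\tilde g_n(s)<\tilde g_n(\zeta_n(P))<\tilde g_n(s')$, and hence $s<\zeta_n(P)<s'$. Thus $\zeta_n(P)\to h(Q(P))$.
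\end{proof}

\subsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

Put $\kappa(x,y)=r(y\mid x)/p_Y(y)$ and $F(x,y)=\Pr(X\le x\mid Y=y)$. By Assumption~\ref{as:smooth}, $\kappa$ is positive and smooth. The function $F$ is $C^1$, is smooth in $y$ with jointly continuous derivatives, and satisfies $F_x=p\kappa>0$. In particular $Q^\leftarrow$ is $C^1$ and satisfies Assumption~\ref{as:cont}.

\begin{lemma}\label{lem:transfer}
Under Assumption~\ref{as:smooth}, if $Q^\leftarrow$ has ordinal rank at most $K$ for some $K$, then every neighborhood of $x_0$ contains an open interval on which $p$ is $C^\infty$.
\end{lemma}

\begin{proof}
Take an arbitrarily small rectangle around $(x_0,y_0)$ on which $\partial_x\partial_y\log\kappa\ne0$. By Theorem~\ref{thm:local}, there is a box in the $(y,u)$-plane, corresponding to points of this rectangle, on which
\[
Z(y,u):=h(Q^\leftarrow(y,u))=\sum_kb_k(y)q_k(u).
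\]
Here the intercept is included in the finite sum, and the $q_k$ are continuous and linearly independent. Choose smooth test functions with $\int\psi_jq_k=\delta_{jk}$. Then
\[
b_j(y)=\int h(x)\,\psi_j(F(x,y))\,p(x)\kappa(x,y)\,dx ,
\]
which is smooth in $y$. So $Z$ is smooth in $y$, and $Z_y$ is continuous.

If $Z_y$ vanished on the box, then $F$ would be locally independent of $y$ on an open set. The same would hold for $\kappa$, contrary to the choice of rectangle. So choose a point with $Z_y\ne0$. Let $u_1$ be its second coordinate, and take $u_2\ne u_1$ close to $u_1$. For $s$ in some open interval, the equations $Z(y,u_i)=s$ have smooth solutions $y_i(s)$, $i=1,2$. These satisfy $y_1(s)\ne y_2(s)$, because $Z$ is strictly increasing in $u$.

The function $x(s)=h^{-1}(s)=Q^\leftarrow(y_1(s),u_1)$ is $C^1$ and strictly increasing. Shrink the interval so that $x'>0$, and put $\mu(s)=p(x(s))x'(s)>0$. Differentiating $F(x(s),y_i(s))=u_i$ gives
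\begin{equation}\label{eq:boot}
\mu(s)\,\kappa(x(s),y_i(s))=-H(s,y_i(s))\,y_i'(s),\qquad i=1,2,
\end{equation}
where, for a fixed $s_0$,
\[
H(s,y):=F_y(x(s),y)=F_y(x(s_0),y)+\int_{s_0}^s\mu(\tau)\,\kappa_y(x(\tau),y)\,d\tau .
\]

Suppose that $x$ and $\mu$ are $C^j$, as they are for $j=0$. Then $H$ is $C^{j+1}$, and so are the positive right sides of (\ref{eq:boot}). Dividing the two equations shows that $\Phi(x(s),s)$ is $C^{j+1}$, where
\[
\Phi(\xi,s)=\log\kappa(\xi,y_1(s))-\log\kappa(\xi,y_2(s)).
\]
The function $\Phi$ is smooth, and
\[
\partial_\xi\Phi(\xi,s)=\int_{y_2(s)}^{y_1(s)}\partial_x\partial_y\log\kappa(\xi,y)\,dy\ne0 .
\]
The implicit function theorem gives $x\in C^{j+1}$. Then (\ref{eq:boot}) gives $\mu\in C^{j+1}$. By induction both are smooth. Since $x'>0$ and $p(x(s))=\mu(s)/x'(s)$, the density $p$ is smooth on the range of $x(s)$.
\end{proof}

Part (i) follows from Lemma~\ref{lem:transfer} and Proposition~\ref{prop:ordinal}.

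For (ii), note that every perturbed density satisfies Assumption~\ref{as:smooth}. Let $\mathcal N$ be the set of continuous $\eta$, vanishing outside $C$, whose reverse surface has ordinal rank at most $K$. Uniform convergence of $\eta$ implies pointwise convergence of $F$, and hence of $Q^\leftarrow$. By Proposition~\ref{prop:ordinal}, $\mathcal N$ is closed under uniform limits, and $S_K$ and $\Delta_K$ are positive outside it. It remains to show that $\mathcal N$ contains no nonempty $C^m$-open set.

Suppose that it contains a neighborhood of $\eta_0$. Then there is a finite $j$ such that $\eta_0+\varphi\in\mathcal N$ for all smooth $\varphi$ supported in $C$ with small $C^j$ norm. Choose a $C^j$ function $\varphi$, supported in the interior of $C$, that is smooth on no subinterval of some neighborhood $V$ of $x_0$. A cutoff of a $j$-fold primitive of a continuous nowhere differentiable function will do. Mollification and closedness give $\eta_0+\delta\varphi\in\mathcal N$ for all small $\delta$.

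On each subinterval of $V$ with rational endpoints, $\log p+\eta_0+\delta\varphi$ is smooth for at most one $\delta$. Hence, for some small $\delta$, it is smooth on no subinterval of $V$. This contradicts Lemma~\ref{lem:transfer}. \qed

\subsection{Proof of Theorem~\ref{thm:consistency}}\label{app:consistency}

It suffices to prove convergence in one direction. The hypotheses make $F_X$ continuous and strictly increasing on $\X$. On the unit square, define
\[
\bar Q(v,u)=Q^\to(F_X^{-1}(v),u),\qquad \widehat Q(v,u)=\widehat Q_{\lceil Gv\rceil,\lceil Bu\rceil}.
\]

\textbf{Convergence of the surface.}
Fix $(v,u)$. The observations in bin $\lceil Gv\rceil$ have $X$-ranks $nv+O(G+n/G)=nv+o(n)$. Their $X$-values therefore converge to $F_X^{-1}(v)$ in probability, uniformly over the bin. Given all the $X_i$, the responses are independent, with distribution functions $F(t\mid X_i)$. These are continuous in $X_i$, and the bin size tends to infinity. By Chebyshev's inequality, the empirical distribution function of the bin converges in probability to $F(t\mid F_X^{-1}(v))$ for each $t$. Since the limiting quantile function is continuous, $\widehat Q(v,u)\to\bar Q(v,u)$ in probability.

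On one half of each $u$-cell, the empirical quantile function of a bin is at least as large in absolute value as at the midpoint. Each bin has at least $n/(2G)$ observations. Therefore, for every $M$,
\[
\E\iint\widehat Q^2\,\mathbf 1\{|\widehat Q|>M\}\,dv\,du\le4\,\E\bigl[Y^2\mathbf 1\{|Y|>M\}\bigr].
\]
This gives uniform integrability, and so $\E\|\widehat Q-\bar Q\|_2^2\to0$.

\textbf{Convergence of the score.}
The number $\widehat s_{X\to Y}$ is the $L^2$ distance from $\widehat Q$ to the set of fits on the unit square. Indeed, each matrix fit defines a step-function fit with the same loss. Conversely, given a fit $f$, draw one uniform $v$ from each row cell and one uniform $u$ from each column cell, independently. The restriction of $f$ to this grid is a matrix fit whose expected loss is $\|\widehat Q-f\|_2^2$.

The distance from $\bar Q$ to the same set is $S_K(Q^\to)^{1/2}$. Hence
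\[
\bigl|\widehat s_{X\to Y}-S_K(Q^\to)^{1/2}\bigr|\le\|\widehat Q-\bar Q\|_2\to0
\]
in probability. If $Q^\to\in\M_K$, the forward limit is zero. The reverse limit is positive by Theorem~\ref{thm:main} in case (i), and by Theorem~\ref{thm:margin} in case (ii). \qed

\subsection{Scope of the assumptions}\label{app:scope}

\paragraph{The curvature criterion.}
Let $d=1$, and let $Q$ be smooth with $Q_xQ_u\ne0$. By Lemma~\ref{lem:additive}, every additive box contains a box on which $\partial_x\partial_u\log|Q_x/Q_u|=0$. A box on which this quantity never vanishes is therefore curved.

Assumptions~\ref{as:pin} and~\ref{as:tails}(a) are unchanged by a continuous, strictly increasing link. For $Q=a+bq$ we have
\[
\partial_x\partial_u\log|Q_x/Q_u|=\frac{(a'b''-a''b')\,q'}{(a'+b'q)^2}
\]
wherever $a'+b'q\ne0$. If $a'b''\ne a''b'$ on a dense set, then curved boxes cover a dense set, and Assumption~\ref{as:tails}(a) holds. A constant quantile would make $a+cb$ constant for some $c$, forcing $a'b''\equiv a''b'$. So Assumption~\ref{as:pin} holds too.

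\paragraph{A constant quantile.}
For $x\in(0,1)$ and $w=u-\tfrac12$, let
\[
Q(x,u)=\frac{w}{1-xw}.
\]
This surface is analytic, with $Q_u>0$ and $Q(x,\tfrac12)=0$. For $w\ne0$ it satisfies $-1/Q=x-1/w$.

To see that $S_1(Q)=0$, fix a small $\varepsilon>0$ and put $M=2+1/\varepsilon$. Let $q=-1/w+M\operatorname{sgn}(w)$ for $|w|\ge\varepsilon$, and interpolate linearly in between. On the range $(2-M,M-1)$ of $z=x+q$, define
\[
g(z)=-\frac1{z+M}\ \text{ for } z\le-1,\qquad g(z)=-\frac1{z-M}\ \text{ for } z\ge2,
\]
again with linear interpolation. Both $q$ and $g$ are increasing, $|g|\le1$, and $g(z)=Q$ whenever $|w|\ge\varepsilon$. Letting $\varepsilon\to0$ gives $S_1(Q)=0$.

Suppose that $h(Q)=a+bq$ with $h$ strictly increasing. Subtracting the value at $u=\tfrac12$ gives
\[
h(Q(x,u))-h(0)=b(x)\bigl(q(u)-q(\tfrac12)\bigr).
\]
For $w\ne0$, the left side has the sign of $w$ and is strictly increasing in $x$. Taking $w>0$ shows that $|b|$ is strictly increasing, and taking $w<0$ shows that it is strictly decreasing. Hence $Q\notin\M_1$.

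\end{document}
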